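# A short proof of the Gauss–Seidel convergence criteria for general H-matrices, with a correction in the symmetric case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For general H-matrices with nonzero diagonal entries, Zhang, Ye, Zhong and Luo stated necessary and sufficient conditions for the convergence of the forward, backward and symmetric Gauss–Seidel methods. We prove the forward and backward criteria at full strength, using one elementary lemma and the equality case of the triangle inequality. The symmetric criterion is false as stated, as a $3\times3$ example shows. The same lemma gives a correct criterion in terms of closed walks. We recover the original symmetric criterion under an additional condition on the zero pattern.

**Key words.** Gauss–Seidel iterative methods; convergence; general H-matrices; diagonally equipotent matrices.

**AMS subject classifications.** 65F10, 15A18, 15B48.

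## 1. Introduction

Let $Ax=f$ be a linear system whose matrix $A=(a_{jk})\in\mathbb C^{n\times n}$ has nonzero diagonal entries, and let $D_A$ be the diagonal part of $A$. Write
$$
D_A^{-1}A=I-B,\qquad B=(b_{jk})=L+U, \tag{1.1}
$$
with $L$ strictly lower and $U$ strictly upper triangular. The forward, backward and symmetric Gauss–Seidel methods (FGS, BGS and SGS) have the iteration matrices
$$
H_{FGS}=(I-L)^{-1}U,\qquad H_{BGS}=(I-U)^{-1}L,\qquad H_{SGS}=H_{BGS}H_{FGS}. \tag{1.2}
$$
A method is called convergent if its iteration matrix has spectral radius $\rho<1$. We need not assume that $A$ is nonsingular: a null vector of $A$ is fixed by all three matrices, so convergence forces nonsingularity.

All three methods converge when the comparison matrix of $A$ is a nonsingular M-matrix [1, 8]. The general H-matrices, classified by Bru, Corral, Giménez and Mas [2], also include matrices whose comparison matrix is a singular M-matrix. For these, convergence depends on the arguments of the entries. Zhang, Ye, Zhong and Luo [11, Theorems 4.24–4.26] stated a criterion for each method, in terms of forbidden principal submatrices. Zhang, Xue and Luo [10] later studied the corresponding question for SOR.

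The argument of [11] rests on Taussky's theorem [7], a singularity criterion for diagonally dominant matrices [5], the structure theory of [2], and the convergence theorem for invertible H-matrices. It passes through equipotent, generalized equipotent, mixed and diagonally dominant matrices before it reaches the general case.

The proof below needs none of these results, nor the Perron–Frobenius theorem. If an eigenvalue has modulus at least one, its eigenvector gives a nonnegative vector $v$ with $v\le |B|v$. For an irreducible general H-matrix this must be an equality, and the criterion can then be read off row by row. The complete proof for FGS and BGS consists of Lemmas 2.1, 2.2 and 4.1, with the definitions and the order-two observation of Section 3.

For SGS the statement itself has to change.

**Example 1.1.** Direct computation gives
$$
A=\begin{bmatrix}1&1&0\\0&1&1\\1&0&1\end{bmatrix},\qquad
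H_{SGS}=\begin{bmatrix}0&1&0\\0&-1&0\\0&1&0\end{bmatrix}.
$$
The matrix $A$ is irreducible and diagonally equipotent, $\det A=2$, and no principal submatrix of order two is irreducible. Theorems 4.16, 4.26 and 4.27 of [11] therefore predict that SGS converges. But $-1$ is an eigenvalue of $H_{SGS}$.

The error lies in the proof of [11, Theorem 4.16], where an auxiliary matrix $C$ of order $2n$ is asserted to be irreducible. It never is, since its $n$th column vanishes off the diagonal. Theorem 4.4 below gives the correct criterion. Corollary 4.5 recovers the criterion of [11] under a condition on the zero pattern, and Proposition 4.6 shows that this condition is sharp.

References to [11] concern its arXiv version. Its Theorems 4.24–4.26 print "$\notin$" in the description of the forbidden submatrices. This is a misprint for "$\in$", as its Theorem 4.9 and its examples show, and we read it so.

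The two devices we use, multiplication by a positive power of $I+N$ and extraction of phases from the triangle inequality, come from Wielandt's work on nonnegative matrices [9]. We carry both out in full. The idea of doubling the system for SGS is taken from [11]. Products along cycles were related to diagonal similarity by Engel and Schneider [3], and circuits were related to the iteration matrices of M-splittings by Schneider [6]. Johnson, Marijuán and Pisonero [4] describe the invertibility of real weakly diagonally dominant matrices through their graphs and signs. The matrix of Example 1.1 appears there as an invertible example.

Section 2 contains the notation and two lemmas. Section 3 introduces the special matrices that occur in the criteria, and Section 4 proves the convergence theorems. Examples and conclusions follow in Sections 5 and 6.

## 2. Preliminaries

Throughout, $A$ has nonzero diagonal entries and $B,L,U$ are given by (1.1). Moduli and inequalities for vectors and matrices are taken entrywise. The principal submatrix on an index set $\alpha$, with its indices in increasing order, is denoted by $A(\alpha)$.

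The *comparison matrix* of $A$ is $\mu(A)=|D_A|(I-|B|)$. We call $A$ a *general H-matrix*, and write $A\in H_n$, if
$$
\mu(A)=sI-N\quad\text{with } N\ge0 \text{ and } \rho(N)\le s. \tag{2.1}
$$
We call $A$ *generalized diagonally equipotent*, and write $A\in GDE_n$, if $|B|v=v$ for some $v>0$. If $v$ can be taken to be the all-ones vector, $A$ is *diagonally equipotent*.

The digraph of a matrix has an arc $j\to k$ for each nonzero entry in position $(j,k)$. The *weight* of a walk is the product of the corresponding entries. Walks may repeat vertices and arcs. The matrix $A$ is *irreducible* if the digraph of $B$ is strongly connected. The *blocks* of $A$ are the submatrices $A(\alpha)$, where $\alpha$ is the vertex set of a strong component of this digraph.

A principal submatrix is called *critical* if it is irreducible and generalized diagonally equipotent. Its order is then at least two.

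**Lemma 2.1.** *Let $A\in H_n$ be irreducible. If $v\ge0$, $v\ne0$ and $v\le|B|v$, then $v>0$ and $v=|B|v$.*

*Proof.* With $s$ and $N$ as in (2.1), put $r=Nv-sv=|D_A|(|B|v-v)\ge0$. By irreducibility, $Q=(I+N)^n$ has positive entries. So $w=Qv>0$, and $Nw-sw=Qr$.

If $r\neq0$, then $Qr>0$, and hence $Nw\ge tw$ for some $t>s$. This gives $(N/t)^mw\ge w$ for all $m$, which is impossible because $\rho(N/t)<1$. Thus $r=0$, and $(1+s)^nv=w>0$. ∎

**Lemma 2.2.** *Let $A\in H_n$.*

1. *Each block of $A$ is a general H-matrix. The spectrum of each matrix in (1.2) is the union of the spectra of the corresponding iteration matrices of the blocks.*
2. *Every critical submatrix of $A$ is a block.*

*Proof.* (1) Permute $B$ to block triangular form, keeping the order of the indices inside each strong component. The same permutation makes $N$, $L$ and $U$ block triangular, with diagonal blocks $N(\alpha)$, $L(\alpha)$ and $U(\alpha)$. In particular $\rho(N(\alpha))\le s$. The second assertion follows because products and inverses of block triangular matrices are computed blockwise on the diagonal.

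(2) Let $A(\beta)$ be critical, with $|B(\beta)|v=v>0$, and let $\alpha$ be the strong component containing $\beta$. Extend $v$ by zeros to $\alpha$. Then $v\le|B(\alpha)|v$, so Lemma 2.1 makes $v$ positive on $\alpha$. Hence $\beta=\alpha$. ∎

## 3. Special matrices and their properties

**Definition 3.1.** Let $\psi$ be real. The matrix $A$ is *of type* $\mathscr U^\psi$ if some unitary diagonal matrix $D$ satisfies
$$
D^{-1}LD=|L|,\qquad D^{-1}UD=e^{\mathrm i\psi}|U|. \tag{3.1}
$$
It is *of type* $\mathscr L^\psi$ if the same holds with $L$ and $U$ interchanged. It is *of type* $\mathscr R^0$ if $D^{-1}BD=|B|$ for some unitary diagonal $D$.

**Remark 3.2.** These types express the membership of $D_A^{-1}A$ in the ray classes $\mathscr U_n^\psi$, $\mathscr L_n^\psi$ and $\mathscr R_n^0$ of [11]. Those classes are defined there by congruences between angles $\psi_{jk}$ with $-b_{jk}=|b_{jk}|e^{\mathrm i\psi_{jk}}$. For $\mathscr U_n^\psi$, put $c_{jk}=\psi_{jk}-\pi-\psi$ if $j<k$, and $c_{jk}=\psi_{jk}-\pi$ if $j>k$. The congruences of [11, Definition 3.2] then read
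$$
c_{jk}+c_{kj}\equiv0,\qquad c_{jk}\equiv c_{jl}+c_{lk}\pmod{2\pi}\qquad(j,k,l\text{ distinct}).
$$
They hold exactly when $c_{jk}\equiv\delta_j-\delta_k$ for some real $\delta_j$ (take $\delta_1=0$ and $\delta_j=c_{j1}$). This is (3.1) with $D=\operatorname{diag}(e^{\mathrm i\delta_j})$. For $\mathscr L_n^\psi$ interchange the cases $j<k$ and $j>k$, and for $\mathscr R_n^0$ take $\psi=0$.

The next definition is needed only for SGS. An arc $j\to k$ of $B$ *ascends* if $j<k$ and *descends* if $j>k$. A *valley* of a closed walk $\gamma$ is a descending step followed at once by an ascending step, where the walk is read cyclically. Let $\nu(\gamma)$ be the number of valleys of $\gamma$, and $b(\gamma)$ its weight. There is a valley at the smallest vertex of $\gamma$, so $\nu(\gamma)\ge1$.

**Definition 3.3.** The matrix $A$ is *of type* $\mathscr V^\psi$ if
$$
b(\gamma)=e^{\mathrm i\psi\nu(\gamma)}\,|b(\gamma)|\quad\text{for every closed walk }\gamma\text{ of }B. \tag{3.2}
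$$
An index $j$ is a *crossing* of $A$ if arcs of both kinds enter $j$ and arcs of both kinds leave $j$. Equivalently, row $j$ and column $j$ each have nonzero entries on both sides of the diagonal.

**Lemma 3.4.** *Let $A$ be irreducible of order $n\ge2$.*

1. *If $n=2$, then $A$ is of the types $\mathscr U^\psi$, $\mathscr L^\psi$ and $\mathscr V^\psi$, with $\psi=\arg(b_{12}b_{21})$.*
2. *$A$ is of type $\mathscr V^0$ if and only if it is of type $\mathscr R^0$.*
3. *If $A$ is of type $\mathscr V^\psi$ and has a crossing, then $e^{\mathrm i\psi}=1$.*

*Proof.* (1) For the first two types take $D=\operatorname{diag}(1,b_{21}/|b_{21}|)$ and $D=\operatorname{diag}(b_{12}/|b_{12}|,1)$, respectively. A closed walk of length $2m$ has $m$ valleys and weight $(b_{12}b_{21})^m$, which gives the third type.

(2) Diagonal similarity preserves the weights of closed walks, so $\mathscr R^0$ implies $\mathscr V^0$. Conversely, suppose that all closed walks have positive weight. All walks from $j$ to $1$ then have weights of the same phase $d_j$, since one fixed walk from $1$ to $j$ closes each of them. For an arc $j\to k$ we get $d_j=(b_{jk}/|b_{jk}|)d_k$. Take $D=\operatorname{diag}(d_j)$.

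(3) By strong connectivity there are closed walks $\gamma,\gamma'$ based at the crossing such that $\gamma$ starts by ascending and ends by descending, while $\gamma'$ does the opposite. Their concatenation has weight $b(\gamma)b(\gamma')$. It has $\nu(\gamma)+\nu(\gamma')-1$ valleys, because the valley of $\gamma$ at the base point is lost and none is created. Now apply (3.2) to all three walks. ∎

## 4. Convergence of Gauss–Seidel iterative methods

We begin with FGS and BGS. Both rest on the following calculation.

**Lemma 4.1.** *Let $A\in H_n$ be irreducible, and let $\lambda=|\lambda|e^{\mathrm i\psi}$ with $|\lambda|\ge1$. Then $\lambda$ is an eigenvalue of $H_{FGS}$ if and only if $|\lambda|=1$, $A\in GDE_n$, and $A$ is of type $\mathscr U^\psi$. The same holds for $H_{BGS}$ with $\mathscr L^\psi$.*

*Proof.* The equation $H_{FGS}x=\lambda x$ is equivalent to
$$
x=Lx+\lambda^{-1}Ux. \tag{4.1}
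$$
If $x\ne0$ solves it, then
$$
|x|\le|L||x|+|\lambda|^{-1}|U||x|\le|B||x|.
$$
By Lemma 2.1, $|x|>0$ and both inequalities are equalities. Hence $A\in GDE_n$ and $n\ge2$. Irreducibility gives $U\ne0$, so the second equality forces $|\lambda|=1$. The first equality says that every term in row $j$ of the right side of (4.1) is a nonnegative multiple of $x_j$. This is (3.1) with $D=\operatorname{diag}(x_j/|x_j|)$.

Conversely, if $|\lambda|=1$, $|B|v=v>0$ and (3.1) holds, then $x=Dv$ solves (4.1).

For BGS, interchange $L$ and $U$. ∎

**Theorem 4.2** ([11, Theorems 4.24 and 4.25]). *Let $A\in H_n$ have nonzero diagonal entries. Then $\rho(H_{FGS})<1$ if and only if $A$ has*

- *no critical submatrix of order two, and*
- *no critical submatrix of order at least three that is of type $\mathscr U^\psi$ for some real $\psi$.*

*The same holds for $H_{BGS}$ with $\mathscr L^\psi$ in place of $\mathscr U^\psi$.*

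*Proof.* By Lemmas 2.2(1) and 4.1, $\rho(H_{FGS})\ge1$ exactly when some block is critical and of some type $\mathscr U^\psi$. By Lemma 2.2(2), every critical submatrix is a block. By Lemma 3.4(1), the condition on the type is automatic in order two. The argument for BGS is identical. ∎

For SGS we apply Lemma 2.1 to the sum of the moduli of two vectors.

**Lemma 4.3.** *Let $A\in H_n$ be irreducible, and let $\lambda=|\lambda|e^{\mathrm i\psi}$ with $|\lambda|\ge1$. Then $\lambda$ is an eigenvalue of $H_{SGS}$ if and only if $|\lambda|=1$, $A\in GDE_n$, and $A$ is of type $\mathscr V^\psi$.*

*Proof.* With $y=\lambda^{-1}H_{FGS}z$, the equation $H_{SGS}z=\lambda z$ becomes
$$
y=Ly+\lambda^{-1}Uz,\qquad z=Ly+Uz.
$$
The substitution $p=Ly$, $q=Uz$, with inverse $y=p+\lambda^{-1}q$, $z=p+q$, maps the solutions of this system bijectively onto those of
$$
w=Kw,\qquad w=\begin{bmatrix}p\\q\end{bmatrix},\qquad K=\begin{bmatrix}L&\lambda^{-1}L\\U&U\end{bmatrix}. \tag{4.2}
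$$
So $\lambda$ is an eigenvalue exactly when $I-K$ is singular.

Denote the positions of $p_j$ and $q_j$ in $w$ by $j^-$ and $j^+$. Given a closed walk $\gamma$ of $B$, mark each visit to a vertex with $-$ or $+$ according as the next step descends or ascends. This produces a closed walk of $K$, and every closed walk of $K$ arises in this way. The factor $\lambda^{-1}$ occurs on the steps $j^-\to k^+$, that is, at the valleys. The marked walk therefore has weight $\lambda^{-\nu(\gamma)}b(\gamma)$. For $|\lambda|=1$, type $\mathscr V^\psi$ thus means that *all closed walks of $K$ have positive weight*.

Suppose that $w\ne0$ solves (4.2), and put $v=|p|+|q|$. Then
$$
|w|\le|K||w|\le\begin{bmatrix}|L|v\\|U|v\end{bmatrix}. \tag{4.3}
$$
Adding the two halves gives $v\le|B|v$. By Lemma 2.1, $v>0$ and $v=|B|v$. Hence $A\in GDE_n$, $n\ge2$, and both inequalities in (4.3) are equalities.

The second equality gives $(1-|\lambda|^{-1})|L||q|=0$. Since the first row of $L$ is zero, $p_1=0$ and $|q_1|=v_1>0$. The first column of $L$ is nonzero by irreducibility. Therefore $|\lambda|=1$.

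Equality throughout (4.3) also shows that $w_a\ne0$ whenever row $a$ of $K$ is nonzero, and in particular at each vertex of a closed walk of $K$. Equality in the triangle inequality then gives $K_{ac}w_c/w_a>0$ for each arc $a\to c$ of such a walk. Multiplying around the walk shows that its weight is positive.

Conversely, suppose that $|\lambda|=1$, that $|B|v=v>0$, and that all closed walks of $K$ have positive weight. Splitting permutations into cycles expresses $\det(I-K)$ in terms of cycle weights alone, so $\det(I-K)=\det(I-|K|)$. This is zero, because $|K|$ fixes the nonzero vector on the right of (4.3). ∎

The converse uses only cycles of $K$. For irreducible $A\in H_n\cap GDE_n$ it therefore suffices to test (3.2) on closed walks of length at most $2n$.

**Theorem 4.4.** *Let $A\in H_n$ have nonzero diagonal entries. Then $\rho(H_{SGS})<1$ if and only if $A$ has*

- *no critical submatrix of order two, and*
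- *no critical submatrix of order at least three that is of type $\mathscr V^\psi$ for some real $\psi$.*

*Proof.* Repeat the proof of Theorem 4.2 with Lemma 4.3 in place of Lemma 4.1. ∎

The criterion of [11] has $\mathscr R^0$ in place of the types $\mathscr V^\psi$. By Lemma 3.4(2), it is always necessary for convergence. It is also sufficient in the following situation.

**Corollary 4.5.** *Let $A\in H_n$ have nonzero diagonal entries, and suppose that every critical submatrix of order at least three has a crossing. Then $\rho(H_{SGS})<1$ if and only if $A$ has no critical submatrix of order two and none of type $\mathscr R^0$. If $A$ is also nonsingular, then $\rho(H_{SGS})<1$ if and only if $A$ has no critical submatrix of order two.*

*Proof.* The first assertion follows from Theorem 4.4 and Lemma 3.4(2) and (3). A critical submatrix of type $\mathscr R^0$ has the null vector $Dv$, where $v$ and $D$ come from the two definitions. It is a block by Lemma 2.2(2), so it cannot occur in a nonsingular matrix. ∎

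A submatrix of order at least three has a crossing if, for instance, it has no zero entries or is irreducible and tridiagonal. Without a crossing, the criterion of [11] always fails for some choice of the arguments of the entries.

**Proposition 4.6.** *Let $A\in H_n\cap GDE_n$, $n\ge3$, be irreducible and have no crossing. Then there is a nonsingular matrix $A'$ with $|A'|=|A|$ for which SGS does not converge, although $A'$ has no critical submatrix of order two and none of type $\mathscr R^0$.*

*Proof.* Choose $\psi$ with $\psi/\pi$ irrational. Starting from $|B|$, treat each vertex $j$ by the first of these rules that applies.

- If no descending arc enters $j$, or no ascending arc leaves $j$, change nothing.
- If no ascending arc enters $j$, multiply the ascending arcs leaving $j$ by $e^{\mathrm i\psi}$.
- If no descending arc leaves $j$, multiply the descending arcs entering $j$ by $e^{\mathrm i\psi}$.

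Some rule applies, since $j$ is not a crossing. In each case a visit to $j$ acquires the factor $e^{\mathrm i\psi}$ exactly when it is a valley. If $B'$ is the resulting matrix, then $A'=|D_A|(I-B')$ is of type $\mathscr V^\psi$. By Lemma 4.3, its SGS matrix has the eigenvalue $e^{\mathrm i\psi}$.

As $\nu(\gamma)\ge1$, no closed walk of $B'$ has positive weight. So $A'$ is neither of type $\mathscr V^0$ nor of type $\mathscr R^0$. By Lemma 4.3, $1$ is not an eigenvalue of its SGS matrix, and hence $A'$ is nonsingular. Finally, its only critical submatrix is $A'$ itself, by Lemma 2.2(2). ∎

## 5. Numerical examples

Both matrices considered here are irreducible and diagonally equipotent, so each is its own only critical submatrix.

**Example 5.1.** Take the matrix
$$
A=\begin{bmatrix}2&1&1\\-1&2&1\\-1&-1&2\end{bmatrix}
$$
from [11, Example 1.1]. Here $L=|L|$ and $U=-|U|$. So $A$ is of type $\mathscr U^\pi$, and FGS does not converge.

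The cycles $1\to2\to1$ and $1\to2\to3\to1$ have one descending arc and one valley each, but their weights are $-1/4$ and $1/8$. Either of the types $\mathscr L^\psi$ and $\mathscr V^\psi$ would give both weights the phase $e^{\mathrm i\psi}$. Hence BGS and SGS converge. This agrees with the spectral radii $1$, $0.3536$ and $0.5797$ reported in [11].

**Example 5.2.** In Example 1.1, every closed walk runs some number $m$ of times around the cycle $1\to2\to3\to1$. It has $m$ valleys and weight $(-1)^m$. The matrix is therefore of type $\mathscr V^\pi$, which accounts for the eigenvalue $-1$. It has no crossing, so Corollary 4.5 does not apply.

## 6. Conclusions

For general H-matrices with nonzero diagonal entries, the FGS and BGS criteria of [11] follow from block triangular form and one equality lemma applied to an eigenvector. The SGS criterion of [11] is false in general. It becomes correct when the class $\mathscr R^0$ is replaced by the types $\mathscr V^\psi$, and it holds unchanged when every critical submatrix of order at least three has a crossing.
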